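# An elementary proof of the oracle inequalities for nonparametric estimation in linear mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dion (2014) obtained non-asymptotic oracle inequalities for two adaptive deconvolution estimators of the density of the random slope in a linear mixed-effects model. Her proofs rely on Talagrand's inequality. We give a short self-contained proof, in which the concentration step reduces to a telescoping sum and the bound $e^x\le 1+x+x^2$ for $|x|\le 1$. We assume equidistant observation times, a square-integrable slope density, and a known noise density whose Fourier transform has no zero in $[-1,1]$. The estimators are unchanged, and smaller penalty constants are allowed. As in the original proof, the remainder term involves the minimum modulus of this Fourier transform on $[-1,1]$. The original statement for the first estimator does not list this dependence, and we show by an example that it cannot be dropped.

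**Keywords.** Deconvolution, Goldenshluger–Lepski method, linear mixed models, oracle inequality.

## 1 Introduction

Suppose that $N$ individuals are measured at times $0,\Delta,\dots,J\Delta$, where $\Delta>0$, and that

$$Y_{k,j}=\alpha_k+\beta_k\,j\Delta+\epsilon_{k,j},\qquad 1\le k\le N,\quad 0\le j\le J. \tag{1}$$

The slopes $\beta_k$ are independent and identically distributed (i.i.d.) with unknown density $f_\beta$. The errors $\epsilon_{k,j}$ are i.i.d. with density $f_\epsilon$ and are independent of the sequence $(\alpha_k,\beta_k)_k$. The problem is to estimate $f_\beta$.

Comte and Samson (2012) treat this problem by deconvolution, with an oracle inequality for ordinary smooth noise. Dion (2014) removes the smoothness assumption by tying the frequency cut-off to the observation time. Her main result (Theorem 3 there) states that a cut-off chosen by the method of Goldenshluger and Lepski (2011) achieves the best bias-penalty compromise, up to a constant factor and a term of order $1/N$. Her Theorem 7 does the same for a second estimator, selected by penalization. In both cases the probabilistic work is done by Talagrand's inequality, in a form derived from Klein and Rio (2005).

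We prove both theorems without invoking any concentration theorem. For a fixed cut-off, the stochastic error is the norm of a sum of independent vectors in $\mathbb L^2(\mathbb R)$. Adding the individuals one at a time bounds this norm by a constant plus a single real martingale. The device comes from online learning (Abernethy *et al.*, 2008; Rakhlin and Sridharan, 2017) and is proved below in a few lines. One exponential moment, with the same parameter for every cut-off, then controls the whole collection of estimators. The rest of the argument is deterministic.

Section 2 defines the estimators and states the oracle inequalities (Theorems 1 and 2). Section 3 compares the proof with earlier ones and discusses the remainder constant (Proposition 3). Section 4 concludes, and Section 5 contains the proofs. The complete proof of the main theorem is in Sections 5.1–5.4.

## 2 The two estimators and adaptive results

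We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R)$, $\star$ for convolution, and $x_+=\max(x,0)$. The Fourier transform is $g^*(u)=\int e^{iux}g(x)\,dx$, extended to $\mathbb L^2(\mathbb R)$, so Plancherel's formula reads $\|g^*\|^2=2\pi\|g\|^2$. We work in model (1) under two assumptions.

**(A1)** $f_\beta\in\mathbb L^2(\mathbb R)$.

**(A2)** $f_\epsilon$ is known and $f_\epsilon^*$ has no zero in $[-1,1]$.

Both follow from the assumptions of Dion (2014). Since $f_\epsilon^*$ is continuous, the constants

$$F_\epsilon=\int_{-1}^1\frac{dv}{|f_\epsilon^*(v)|^4},\qquad B_\epsilon=\sup_{|v|\le1}\frac1{|f_\epsilon^*(v)|^4}$$

are finite. For each $1\le m\le J$, the variables $Z_{k,m}=(Y_{k,m}-Y_{k,0})/(m\Delta)$, $1\le k\le N$, are i.i.d. Their density $f_{Z_m}$ satisfies

$$f_{Z_m}^*(u)=f_\beta^*(u)\,\Big|f_\epsilon^*\Big(\frac u{m\Delta}\Big)\Big|^2. \tag{2}$$

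Cut-offs are indexed by $\mathcal M=\{1,\dots,\min(N,J)\}$, and $f_{\beta,m}$ is defined by $f_{\beta,m}^*=f_\beta^*\mathbf 1_{[-m\Delta,m\Delta]}$. Ties in the minimizations below may be broken in any measurable way.

### 2.1 Estimator using all the observation times

For $m\in\mathcal M$, let

$$\hat f_{\beta,m}(x)=\frac1{2\pi}\int_{-m\Delta}^{m\Delta}e^{-iux}\,\frac1N\sum_{k=1}^N\frac{e^{iuZ_{k,m}}}{|f_\epsilon^*(\frac u{m\Delta})|^2}\,du. \tag{3}$$

With the penalty $\operatorname{pen}^{(1)}(m)=\kappa^{(1)}F_\epsilon\, m\Delta/N$, the cut-off is selected by

$$\hat\Gamma_m=\max_{j\in\mathcal M,\ j\ge m}\Big(\|\hat f_{\beta,m}-\hat f_{\beta,j}\|^2-\operatorname{pen}^{(1)}(j)\Big)_+,\qquad \hat m^{(1)}\in\operatorname*{argmin}_{m\in\mathcal M}\big\{\hat\Gamma_m+\operatorname{pen}^{(1)}(m)\big\}. \tag{4}$$

**Theorem 1.** *Assume (A1), (A2) and $\kappa^{(1)}>1/(2\pi)$. Then, for all $N,J\ge1$,*

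$$\mathbb E\big[\|\hat f_{\beta,\hat m^{(1)}}-f_\beta\|^2\big]\le C\min_{m\in\mathcal M}\Big(\|f_{\beta,m}-f_\beta\|^2+\operatorname{pen}^{(1)}(m)\Big)+\frac{C'}N. \tag{5}$$

*Here $C$ depends only on $\kappa^{(1)}$, and $C'$ only on $\kappa^{(1)}$, $F_\epsilon$, $B_\epsilon$, $\Delta$ and $\|f_\beta\|$. If $\kappa^{(1)}\ge24/\pi$, one can take $C=21$ and $C'$ independent of $\kappa^{(1)}$.*

This is Theorem 3 of Dion (2014), where $\kappa^{(1)}\ge24/\pi$ is required. The presence of $B_\epsilon$ is explained in Section 3.

### 2.2 Estimator using the first and last observation times

For $m\in\mathcal M$, let

$$\hat f^J_{\beta,m}(x)=\frac1{2\pi}\int_{-m\Delta}^{m\Delta}e^{-iux}\,\frac1N\sum_{k=1}^N\frac{e^{iuZ_{k,J}}}{|f_\epsilon^*(\frac u{J\Delta})|^2}\,du. \tag{6}$$

With $\operatorname{pen}^{(2)}(m)=\kappa^{(2)}B_\epsilon\, m\Delta/N$, select

$$\hat m^{(2)}\in\operatorname*{argmin}_{m\in\mathcal M}\big\{-\|\hat f^J_{\beta,m}\|^2+\operatorname{pen}^{(2)}(m)\big\}. \tag{7}$$

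**Theorem 2.** *Assume (A1), (A2) and $\kappa^{(2)}>1/\pi$. Then, for all $N,J\ge1$,*

$$\mathbb E\big[\|\hat f^J_{\beta,\hat m^{(2)}}-f_\beta\|^2\big]\le C\min_{m\in\mathcal M}\Big(\|f_{\beta,m}-f_\beta\|^2+\operatorname{pen}^{(2)}(m)\Big)+\frac{C'}N.$$

*Here $C$ depends only on $\kappa^{(2)}$, and $C'$ only on $\kappa^{(2)}$, $B_\epsilon$, $\Delta$ and $\|f_\beta\|$.*

This is Theorem 7 of Dion (2014), whose proof asks for $\kappa^{(2)}\ge4/\pi$.

## 3 Comparisons with previous results

We compare the methods first. Dion (2014) writes the stochastic error as the supremum of an empirical process and applies Talagrand's inequality, once for each theorem. The variance parameter is bounded through a double Fourier integral.

The closest related argument we know is that of Lacour and Massart (2016), for kernel estimation of a bounded density from direct observations. They show that the Goldenshluger–Lepski penalty need only exceed the variance bound by a factor larger than one, and our conditions on $\kappa^{(1)}$ and $\kappa^{(2)}$ have the same meaning. Inequality (11) below is the standard first step of the method, in their form. Their proof also rests on Klein and Rio (2005). Lerasle *et al.* (2016) and Lacour *et al.* (2017), who study other selection rules, use exponential inequalities for degenerate $U$-statistics.

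There is a reason for these tools. The Hoeffding and Bernstein inequalities for vectors (Pinelis, 1994) measure fluctuations by the squared norm of a summand. At cut-off $j\Delta$ this is of order $j$, so the resulting bound for a deviation of order $\sqrt{j/N}$ does not decay with $j$. One needs the variance in a fixed direction, which is $O(\sqrt j)$.

Proposition 4 gives direct access to that variance, and we claim no novelty for its mechanism. The vectors $t_k$ in its proof are, up to sign, the minimax strategy of Abernethy *et al.* (2008) for the linear game on a ball. Rakhlin and Sridharan (2017, Section 1) obtain an inequality of the form (8) by gradient descent and deduce tail bounds for martingale norms from it. Finer Hilbert-space inequalities, with longer proofs, are given by Janz (2026). Our contribution is to show that this elementary argument suffices for both oracle inequalities, including the remainder of order $1/N$. The variance bound in Section 5.4 is a classical step in density model selection (Massart, 2007). The proof of Theorem 2 reads penalization as a pairwise comparison, in the spirit of Birgé (2001).

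We now compare the statements. In the comment following her Theorem 3, Dion lists $F_\epsilon$, $\Delta$ and $\|f_\beta\|$ as the parameters of $C'$. The constant produced by her proof also involves $B_\epsilon$, which is denoted $C^2$ in her equation (25). Theorem 1 therefore has the same dependence as the original proof. The shorter list cannot be reached by any proof, as the next result shows.

**Proposition 3.** *Fix $\kappa^{(1)}>0$, let $\Delta=1$, and let $f_\beta$ be the Fejér density, given by $f_\beta^*(u)=(1-|u|)_+$. There exists $\eta>0$ with the following property. For every sufficiently large $N$, with $J=N$, there is a centered noise density, depending on $N$, such that $f_\epsilon^*>0$ on $\mathbb R$, $F_\epsilon=1000$, and*

$$\mathbb E\big[\|\hat f_{\beta,\hat m^{(1)}}-f_\beta\|^2\big]\ge\eta^2.$$

This example meets all the assumptions of Dion (2014), and $f_{\beta,1}=f_\beta$. If $C'$ depended on the noise only through $F_\epsilon$, the right-hand side of (5) would be $O(1/N)$, a contradiction. Proposition 3 is not used in the proofs of the theorems.

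## 4 Concluding remarks

Both oracle inequalities follow from one estimate, Lemma 5, whose proof uses Plancherel's formula, the Cauchy–Schwarz inequality and successive conditioning. The constants are explicit. The theorems cover the values $\kappa^{(1)}=\kappa^{(2)}=1$ used in the simulations of Dion (2014), which lie below the thresholds of the original proofs. We have not studied whether our thresholds are minimal, nor the case of an unknown noise density.

## 5 Proofs

### 5.1 An exponential inequality

**Proposition 4.** *Let $\xi_1,\dots,\xi_N$ be independent centered random vectors in a real separable Hilbert space, and let $a,v>0$. Suppose that, for every $k$, $\|\xi_k\|\le a$ and $\mathbb E[\langle t,\xi_k\rangle^2]\le v$ whenever $\|t\|\le1$. Then, for $0<\lambda\le\sqrt N/a$,*

$$\mathbb E\Big[\exp\Big(\frac\lambda{\sqrt N}\Big\|\sum_{k=1}^N\xi_k\Big\|\Big)\Big]\le\exp(\lambda a+\lambda^2v).$$

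*Proof.* Let $S_k=\xi_1+\dots+\xi_k$, with $S_0=0$, and put

$$r_k=\sqrt{\|S_k\|^2+(N-k)a^2}\quad(0\le k\le N),\qquad t_k=\frac{S_{k-1}}{r_{k-1}}\quad(1\le k\le N).$$

Here $r_{k-1}\ge a>0$, $\|t_k\|\le1$, and $t_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Expanding $\|S_{k-1}+\xi_k\|^2$ gives $r_k^2\le r_{k-1}^2+2\langle S_{k-1},\xi_k\rangle$, so

$$r_k\le\frac{r_{k-1}^2+r_k^2}{2r_{k-1}}\le r_{k-1}+\langle t_k,\xi_k\rangle.$$

Summing over $k$ yields

$$\|S_N\|\le a\sqrt N+\sum_{k=1}^N\langle t_k,\xi_k\rangle. \tag{8}$$

The variable $X_k=\lambda\langle t_k,\xi_k\rangle/\sqrt N$ lies in $[-1,1]$. Given $\xi_1,\dots,\xi_{k-1}$, it has mean zero and second moment at most $\lambda^2v/N$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E[e^{X_k}\mid\xi_1,\dots,\xi_{k-1}]\le e^{\lambda^2v/N}$. Successive conditioning gives $\mathbb E[e^{X_1+\dots+X_N}]\le e^{\lambda^2v}$, and (8) concludes. $\square$

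### 5.2 Notations

We omit the subscript $\beta$ and the superscripts $J$, $(1)$, $(2)$. The two estimators are handled together through the following conventions, where $j\in\mathcal M$ and $c,\rho>0$.

| | $\ell$ | $c^2$ | $\rho^2$ |
|---|---|---|---|
| Estimator (3) | $j$ | $F_\epsilon\Delta/(2\pi)$ | $2\pi\kappa^{(1)}$ |
| Estimator (6) | $J$ | $B_\epsilon\Delta/\pi$ | $\pi\kappa^{(2)}$ |

In both cases

$$\hat f_j=\frac1N\sum_{k=1}^NK_j(\cdot-Z_{k,\ell}),\qquad\text{where}\quad K_j^*(u)=\frac{\mathbf 1_{\{|u|\le j\Delta\}}}{|f_\epsilon^*(\frac u{\ell\Delta})|^2}.$$

The function $K_j$ is real and even, because $K_j^*$ is. From (2), Plancherel's formula and $j\le\ell$, we have

$$\mathbb E[K_j(\cdot-Z_{k,\ell})]=f_j,\qquad\|K_j\|\le c\sqrt j,\qquad\|K_j^*\|_\infty\le\sqrt{B_\epsilon},\qquad\|f_{Z_\ell}\|\le\|f\|. \tag{9}$$

Set $b_j=\|f_j-f\|$ and $p_j=\sqrt{\operatorname{pen}(j)}=\rho c\sqrt{j/N}$. In each theorem, the assumption on $\kappa$ says that $\rho>1$. Fix $\theta\in(1/\rho,1)$, depending only on $\kappa$, and define

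$$R=\max_{j\in\mathcal M}\big(\|\hat f_j-f_j\|-\theta p_j\big)_+,\qquad A_m=b_m+\theta p_m+2R.$$

For $j\ge m$, Plancherel's formula gives $\|f_j-f_m\|\le b_m$. By the triangle inequality, for all $m\le j$ in $\mathcal M$,

$$\|\hat f_m-f\|\le A_m,\qquad\|\hat f_j-\hat f_m\|\le\theta p_j+A_m. \tag{10}$$

### 5.3 Proof of Theorem 1

Fix $m\in\mathcal M$ and let $Q(j)=\hat\Gamma_j+p_j^2$. For $i\le j$, definition (4) gives $\|\hat f_i-\hat f_j\|^2\le\hat\Gamma_i+p_j^2\le Q(i)+Q(j)$. Since $\hat m$ minimizes $Q$,

$$\|\hat f_{\hat m}-\hat f_m\|^2\le2Q(m). \tag{11}$$

By the Cauchy–Schwarz inequality, $(\theta p_j+A_m)^2\le p_j^2+A_m^2/(1-\theta^2)$. Hence (10) implies $\hat\Gamma_m\le A_m^2/(1-\theta^2)$. Using also $A_m^2\le3(b_m^2+\theta^2p_m^2+4R^2)$, we obtain

$$\|\hat f_{\hat m}-f\|^2\le2A_m^2+4Q(m)\le\frac{6A_m^2}{1-\theta^2}+4p_m^2\le\frac{18}{1-\theta^2}\big(b_m^2+p_m^2+4R^2\big). \tag{12}$$

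The only random term on the right is controlled by the following lemma.

**Lemma 5.** *Assume (A1), (A2) and $1/\rho<\theta<1$. Put*

$$\delta=\frac{\theta\rho-1}2,\qquad\lambda=\min\Big\{\frac1{c+\|f\|},\ \frac\delta{\sqrt{B_\epsilon}\,\|f\|}\Big\},\qquad C_0=\frac6{\lambda^4\delta^2c^2}.$$

*Then, for either estimator, $\mathbb E[R^2]\le C_0/N$.*

Taking expectations in (12) and minimizing over $m$ proves (5), with $C=18/(1-\theta^2)$ and $C'=4CC_0$.

If $\kappa\ge24/\pi$, then $\rho>6$ and we may take $\theta=1/3$. This gives $C<21$ and $\delta>1/2$. As $C_0$ decreases with $\delta$, it is at most its value at $\delta=1/2$, which does not involve $\kappa$. $\square$

### 5.4 Proof of Lemma 5

Fix $j\in\mathcal M$ and let $\xi_k=K_j(\cdot-Z_{k,\ell})-f_j$. These are independent centered vectors of the real space $\mathbb L^2(\mathbb R)$, with average $\hat f_j-f_j$. By (9), $\|f_j\|\le\|f\|$ and $j\le N$,

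$$\|\xi_k\|\le a:=c\sqrt j+\|f\|\le\sqrt N/\lambda.$$

For $\|t\|\le1$, let $g(z)=\langle t,K_j(\cdot-z)\rangle=t\star K_j(z)$. The Cauchy–Schwarz inequality gives $\|g\|_\infty\le c\sqrt j$, and $g^*=t^*K_j^*$ gives $\|g\|\le\sqrt{B_\epsilon}$. Therefore

$$\mathbb E[\langle t,\xi_k\rangle^2]=\operatorname{Var}\big(g(Z_{k,\ell})\big)\le\int g^2f_{Z_\ell}\le\|g\|_\infty\|g\|\,\|f_{Z_\ell}\|\le v:=c\sqrt{jB_\epsilon}\,\|f\|.$$

By the choice of $\lambda$, we have $\lambda a+\lambda^2v\le1+(1+\delta)\lambda c\sqrt j$, whereas $\lambda\sqrt N\,\theta p_j=(1+2\delta)\lambda c\sqrt j$. Proposition 4 thus shows that

$$U_j:=\lambda\sqrt N\big(\|\hat f_j-f_j\|-\theta p_j\big)\qquad\text{satisfies}\qquad\mathbb E[e^{U_j}]\le e^{1-\lambda\delta c\sqrt j}.$$

Since $(x_+)^2\le e^x$ for all real $x$,

$$\lambda^2N\,\mathbb E[R^2]\le\sum_{j\in\mathcal M}\mathbb E[e^{U_j}]\le e\int_0^\infty e^{-\lambda\delta c\sqrt x}\,dx=\frac{2e}{(\lambda\delta c)^2}\le\lambda^2C_0.\qquad\square$$

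### 5.5 Proof of Theorem 2

For estimator (6) and $i\le j$, we have $\hat f_i^*=\hat f_j^*\mathbf 1_{[-i\Delta,i\Delta]}$, so $\|\hat f_j-\hat f_i\|^2=\|\hat f_j\|^2-\|\hat f_i\|^2$. Fix $m\in\mathcal M$ and let $D=\|\hat f_{\hat m}-\hat f_m\|$.

If $\hat m\le m$, then (7) gives $D^2\le p_m^2$. If $\hat m>m$, it gives $p_{\hat m}^2\le p_m^2+D^2$, and then (10) yields $D\le\theta(p_m+D)+A_m$. In both cases $D\le(p_m+A_m)/(1-\theta)$. Consequently

$$\|\hat f_{\hat m}-f\|^2\le(D+A_m)^2\le\frac{(2b_m+3p_m+4R)^2}{(1-\theta)^2}\le\frac{17}{(1-\theta)^2}\big(b_m^2+p_m^2+4R^2\big).$$

Lemma 5 gives the result, with $C=17/(1-\theta)^2$ and $C'=4CC_0$. $\square$

### 5.6 Proof of Proposition 3

We build a noise for which a fixed share of the integral $F_\epsilon$ comes from a very short interval of frequencies.

*Construction of the noise.* For an odd integer $L\ge5$ and $0\le q<1/2$, let

$$f_\epsilon^*(v)=e^{-v^2/8}\big(1-q+q\cos^L(\pi v)\big)>0,\qquad w=(f_\epsilon^*)^{-4}.$$

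The corresponding noise is the sum of two independent variables. The first is $\mathcal N(0,1/4)$. The second is $0$ with probability $1-q$, and otherwise is $\pi$ times a sum of $L$ independent symmetric signs. The noise is thus centered and has a density.

The integral $F_\epsilon$ is continuous in $q$ and is at most $4$ when $q=0$. As $q\uparrow1/2$ it tends to infinity by Fatou's lemma, since the limit of $f_\epsilon^*$ is smooth and vanishes at $1$. We fix $q=q(L)$ so that $F_\epsilon=1000$, that is, $\int_0^1w=500$.

For $0<h\le1$ we have $\cos(\pi h)\le1-2h^2\le e^{-h^2}$. As $L$ is odd, $\cos^L(\pi h)\le e^{-Lh^2}\le(1+Lh^2)^{-1}$, and hence

$$w(1-h)\le\frac{32}{(1-\cos^L(\pi h))^4}\le32\Big(1+\frac1{Lh^2}\Big)^4\le256\Big(1+\frac1{L^4h^8}\Big).$$

Put $h_L=L^{-4/7}<1/2$ and $I=[1-h_L,1]$. Integrating over $h\in[h_L,1]$ gives $\int_0^{1-h_L}w\le256(1+1/7)<300$, so $\int_Iw>200>2\pi$. Let $\mu$ be the probability measure on $I$ with density proportional to $w$.

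*Lower bound on the loss.* Let $J=N\ge2$. The variables $V_k=NZ_{k,N}$ have characteristic function $\chi(v)=f^*(Nv)f_\epsilon^*(v)^2$, and $f^*(Nv)=0$ for $|v|\ge1/2$. Set $T(v)=N^{-1/2}\sum_{k=1}^Ne^{ivV_k}$. Plancherel's formula, restricted to the frequencies $u=Nv$ with $v\in I$, gives

$$\|\hat f_N-f\|^2\ge\frac1{2\pi}\int_I|T|^2w\ge\Big(\int|T|\,d\mu\Big)^2.$$

Inequality (11) holds for every $\kappa>0$, and $Q(N)=\operatorname{pen}(N)=1000\kappa$. Thus $\|\hat f_{\hat m}-\hat f_N\|\le s:=\sqrt{2000\kappa}$. Since the loss is also nonnegative,

$$\|\hat f_{\hat m}-f\|\ge\big(|T(1)|-s\big)_+-\int|T(v)-T(1)|\,\mu(dv). \tag{13}$$

*Choice of $N$ and $L$.* Since $\chi$ vanishes at all nonzero integers, $e^{iV_k}$ is uniform on the unit circle. The law of $T(1)$ therefore does not depend on $L$. By the central limit theorem, it converges to a nondegenerate Gaussian law on $\mathbb C$ as $N\to\infty$. So there is $\eta>0$ such that $\mathbb E[(|T(1)|-s)_+]\ge2\eta$ for all large $N$ and all $L$.

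Fix such an $N$. For $v\in I$ the summands of $T(v)-T(1)$ are i.i.d. and centered, so

$$\mathbb E\big[|T(v)-T(1)|^2\big]=2\big(1-\chi(1-v)\big).$$

This tends to $0$ uniformly on $I$ as $L\to\infty$, because $h_L\to0$ and $0\le1-\cos^L(\pi h)\le\pi^2L^{-1/7}/2$ for $0\le h\le h_L$. For $L$ large enough, the integral in (13) thus has expectation at most $\eta$. Then $\mathbb E[\|\hat f_{\hat m}-f\|]\ge\eta$, and Jensen's inequality ends the proof. $\square$
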